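# Scalar Tests and Scalar Mixtures for Matrix-Valued Kernels on Euclidean Trees: Sharp Orders in the Number of Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, a continuous, symmetric, matrix-valued isotropic kernel is valid as soon as all its scalar projections are valid. It is then a mixture of scalar kernels with positive semidefinite coefficients. We show that both principles fail on Euclidean trees with many leaves, and we find the exact order of each failure for any fixed number $p\ge2$ of variables. Call a kernel $m$-valid if it is positive semidefinite on every tree with at most $m$ leaves. For large $m$, we give a bivariate Matérn kernel whose projections are all $m$-valid, but which fails on a star with $O((\log m)^2)$ leaves. We also give an $m$-valid bivariate kernel with exponential marginals that is not a limit of mixtures of $k$-valid scalar kernels, for some $k=O(\sqrt m)$. Matching positive results show that the orders $(\log m)^2$ and $\sqrt m$ are optimal.

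## 1 Introduction

### 1.1 Context: From Scalar to Matrix-Valued Kernels

Anderes et al. (2020) obtained isotropic covariances on a tree with $m$ leaves by embedding it in $\mathbb R^{\lceil m/2\rceil}$ with the $\ell_1$ metric, where the scalar kernels were described by Cambanis et al. (1983). They also used stars to derive necessary conditions. Filosi et al. (2025) extended the embedding approach to vector-valued fields. Their Proposition 10 and Lemma 4.1 produce scale mixtures of scalar kernels with positive semidefinite matrix coefficients. These are continuous versions of the linear model of coregionalisation (Wackernagel, 2003). More recently, Alegría (2026a) built multivariate kernels on networks from mixtures, and Alegría (2026b) enlarged the available catalogue on trees by changing the metric. We keep the path metric.

### 1.2 Challenge

Proposition 10 of Filosi et al. (2025) is stated as a characterisation of the valid kernels on trees. Its proof takes place in the ambient $\ell_1$ space. It passes from a field $Z$ to the scalar fields $v^\top Z$ and reassembles their representing measures. As in Cramér (1940), this works because the scalar representation is unique.

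A tree is much smaller than its ambient space, so two questions remain.

1. Can validity on trees be checked on the scalar projections $v^\top Kv$?
2. Is every valid kernel a mixture of valid scalar kernels, if we allow all of them as building blocks?

Guella (2020, 2022) studied scalar projections for several invariant families of kernels, with counterexamples for universality and strict positive definiteness. The distinction behind our questions resembles that between nonnegative biquadratic forms and sums of squares (Choi, 1975). We know of no earlier answer to either question on trees.

### 1.3 Our Results: Road Map

Both answers are negative when the number of leaves is large.

1. We measure validity by one spectral index (Proposition 1).
2. We show that testing all projections on trees with $m$ leaves certifies the kernel for at most order $(\log m)^2$ leaves (Theorem 1).
3. We show that writing an $m$-valid kernel as a mixture may require scalar kernels that are valid for only order $\sqrt m$ leaves (Theorem 2).
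4. We prove that nothing worse happens for fixed $p$ (Theorem 3).

Section 2 gives the background, Section 3 states the results and Section 4 concludes. All proofs are in Appendix A.

## 2 Mathematical Background

### 2.1 Notation handout

Matrices are real and symmetric unless stated otherwise. We write $A\preceq B$ if $B-A$ is positive semidefinite, and read this setwise for measures. A measure with a density is identified with it, and $\hat y(\tau)=\int e^{-i\tau x}y(dx)$. The positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

For an interval $I$, let $\varphi_I$ be the mean of $\varphi$ over $I$. Set
$$\|\varphi\|_*=\sup_{|I|\le1}\frac1{|I|}\int_I|\varphi-\varphi_I|,\qquad \|\varphi\|_\sharp=\|\varphi\|_*+\sup_{|I|=1}\int_I|\varphi|.$$

### 2.2 Classes of kernels used in the paper

A Euclidean tree is a finite tree whose edges are segments of arbitrary positive lengths. Its path metric $d$ coincides with its resistance metric. A *kernel* is a continuous map $K$ from $[0,\infty)$ to the symmetric $p\times p$ matrices. For $m\ge2$ we define three classes.

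- $\Phi_m^p$ contains the kernels for which $K(d(\cdot,\cdot))$ is positive semidefinite on every Euclidean tree with at most $m$ leaves. We write $\Phi_m=\Phi_m^1$.
- $\mathcal P_m^p$ contains the kernels with $v^\top Kv\in\Phi_m$ for all $v\in\mathbb R^p$.
- $\mathcal M_m^p$ is the closure, under locally uniform convergence, of the finite sums $\sum_j\phi_jA_j$ with $\phi_j\in\Phi_m$ and $A_j\succeq0$.

The closed convex cone $\mathcal M_m^p$ contains every integral mixture of such products that is finite at $0$. We do not impose the normalisation of $K(0)$ as the all-ones matrix used by Filosi et al. (2025), since it forces the components of the field to coincide.

The three classes decrease with $m$, and
$$\mathcal M_m^p\subset\Phi_m^p\subset\mathcal P_m^p .$$
For $m=2$ they coincide, by Bochner's theorem and polarisation.

### 2.3 Spectral quantities

Every $K\in\Phi_2^p$ has the form $K(t)=\int_{[0,\infty)}\cos(\omega t)\,w(d\omega)$ for a finite measure $w\succeq0$. The *log-spectrum* $y$ is the image of $w|_{(0,\infty)}$ under $x=\log\omega$. For example, $e^{-at}$ has log-spectrum $\pi^{-1}\operatorname{sech}(x-\log a)$.

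Define
$$W(f)=\int f(i\omega)^*w(d\omega)f(i\omega),\qquad H(f)=\operatorname{Re}\int f(i\omega)^\top w(d\omega)f(i\omega).$$
For an exponential sum $f(s)=\sum_jv_je^{-t_js}$ with $v_j\in\mathbb R^p$ and $t_j\ge0$, these are
$$W(f)=\sum_{j,l}v_j^\top K(|t_j-t_l|)v_l,\qquad H(f)=\sum_{j,l}v_j^\top K(t_j+t_l)v_l .$$
Let $\rho(K)$ be the least $\rho\ge0$ such that $H(f)\ge-\rho W(f)$ for all exponential sums.

Let $\mathcal A$ be the algebra of functions that are continuous on $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$, holomorphic inside and real on $[0,\infty)$. Real polynomials in $\zeta(s)=(1-s)/(1+s)$ are dense in $\mathcal A$, and they are Laplace transforms of finite measures. Conversely, an exponential sum $f$ is the bounded pointwise limit of $f(s)/(1+s/n)\in\mathcal A^p$. Hence $\rho(K)$ can equally be defined by testing on $\mathcal A^p$.

The index $\rho$ is invariant under rescaling $t$. We use two further facts.

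- **(R1)** If $K(t)=\int e^{-at}\sigma(da)$, then $H(f)=\int f(a)^\top\sigma(da)f(a)$. In particular, $\rho(K)=0$ if $\sigma\succeq0$.
- **(R2)** If $\pm(w'-w)\preceq\eta w$ with $\eta<1$, then $\rho(K')\le(\rho(K)+\eta)/(1-\eta)$. Indeed, both forms change by at most $\eta W(f)$.

### 2.4 Results from harmonic analysis

Facts (H1) and (H2) are in Garnett (2007, Chapter VI).

- **(H1)** (John–Nirenberg.) If $\|\varphi\|_*\le c$ and $|I|\le1$, then $|I|^{-1}\int_I|e^{\varphi-\varphi_I}-1|\le C\|\varphi\|_*$. Also, by telescoping, $|\varphi_I|\le C\|\varphi\|_\sharp\log(e/|I|)$.
- **(H2)** (Fefferman.) A real $h\in\mathrm{BMO}(\mathbb R)$ equals $h_1+\tilde h_2$ plus a constant, where $\|h_i\|_\infty\le C\|h\|_{\mathrm{BMO}}$ and the tilde denotes conjugation.
- **(H3)** (John; see Strömberg, 1979.) Suppose that on each interval $I$ with $|I|\le1$, a measurable $\varphi$ is within $\eta$ of a constant on a subset of measure at least $3|I|/4$. Then $\|\varphi\|_*\le C\eta$.

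## 3 General Results

The index $\rho$ determines the admissible number of leaves up to a factor of two.

**Proposition 1.** *Let $K\in\Phi_2^p$ and $m\ge2$.*

1. *If $K$ is positive semidefinite on all stars with $m$ rays, then $\rho(K)\le1/(m-1)$.*
2. *If $\rho(K)\le1/(2m-1)$, then $K\in\Phi_m^p$.*

### 3.1 Construction against scalar tests

Fix $0<\nu_1<\nu_2<1/2$ and put $\nu_{ij}=(\nu_i+\nu_j)/2$. Let $r_{11}=r_{22}=1$ and $r_{12}=r_{21}=1+\eta$. Define
$$K_{ij}(t)=r_{ij}\int_1^\infty\frac{e^{-at}\,da}{(a^2-1)^{\nu_{ij}+1/2}}=r_{ij}\frac{\Gamma(1/2-\nu_{ij})}{\sqrt\pi}\Big(\frac t2\Big)^{\nu_{ij}}\mathcal K_{\nu_{ij}}(t),\tag{1}$$
where $\mathcal K_\nu$ is the modified Bessel function of the second kind. This is the parsimonious bivariate Matérn model of Gneiting et al. (2010). At $\eta=0$ it is a positive semidefinite mixture of exponentials, and so is valid on all trees.

**Theorem 1.** *There are $c,C,\eta_0>0$, depending only on $\nu_1,\nu_2$, such that for $0<\eta\le\eta_0$ the kernel (1) has the following properties.*

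1. *It belongs to $\mathcal P_m^2$ for all $2\le m\le\exp(c/\sqrt\eta)$.*
2. *For every $k\ge C/\eta$, it fails to be positive semidefinite on some star with $k$ rays.*

### 3.2 Construction against mixtures

For integers $m,k\ge2$, consider the log-spectrum
$$y_{11}=\frac{\operatorname{sech}(x-k)}\pi,\qquad y_{22}=\frac{\operatorname{sech}(x+k)}\pi,\qquad y_{12}=\frac{\cos(kx)}{2m}\sqrt{y_{11}y_{22}},\tag{2}$$
with no spectral mass at $\omega=0$. The marginal covariances are $\exp(-e^kt)$ and $\exp(-e^{-k}t)$.

**Theorem 2.** *The kernel defined by (2) belongs to $\Phi_m^2$. There is an absolute constant $C$ such that it does not belong to $\mathcal M_k^2$ if $k\ge C\sqrt m$.*

Taking $k=m$ gives $\Phi_m^2\ne\mathcal M_m^2$ for all large $m$. So, for these $m$, the mixture representation of Filosi et al. (2025, Proposition 10) is sufficient but not necessary on trees. No other choice of valid scalar building blocks can make it necessary. This does not affect the representation on $\ell_1$ spaces.

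### 3.3 Converse results

**Theorem 3.** *For every $p$ there are $c_p>0$ and $m_p$ such that, for $m\ge m_p$:*

1. *$\Phi_m^p\subset\mathcal M_k^p$ whenever $2\le k\le c_p\sqrt m$;*
2. *$\mathcal P_m^p\subset\mathcal M_k^p\subset\Phi_k^p$ whenever $2\le k\le c_p(\log m)^2$.*

### 3.4 Compendium

Take $\eta=(c/\log m)^2$ in Theorem 1, and pad both examples with zeros. Together with Theorem 3, this gives the following.

**Corollary 1.** *Fix $p\ge2$. As $m\to\infty$, the largest $k$ for which each inclusion holds has the order shown.*

| Inclusion | Order of the largest $k$ |
|---|---|
| $\mathcal P_m^p\subset\Phi_k^p$ | $(\log m)^2$ |
| $\mathcal P_m^p\subset\mathcal M_k^p$ | $(\log m)^2$ |
| $\Phi_m^p\subset\mathcal M_k^p$ | $\sqrt m$ |

## 4 Conclusions

On trees with many leaves, the multivariate theory does not reduce to the scalar one. The worst-case losses are a square root for mixtures and a squared logarithm for scalar tests. The second loss already occurs in a standard parametric family.

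Our statements concern all trees with a given number of leaves, rather than one fixed tree. We have not determined the leading constants or the best dependence of $c_p$ on $p$. Graphs with cycles are not covered.

## Appendix A Technical Results and Proofs

### A.1 Proof of Proposition 1

*Part 1.* Place the weights $v_j$ at distances $t_j$ from the centre on each ray. The quadratic form equals $mW(f)+m(m-1)H(f)$, which must be nonnegative.

*Part 2.* Let $\mathcal H$ be the real Hilbert space generated by the exponential sums with squared norm $W$. The form $H$ defines a self-adjoint contraction $R\succeq-1/(2m-1)$, and $Rv=v$ for constant functions $v$.

Multiplication by $e^{-ts}$ is an isometry $S_t$ with $RS_t=S_t^*R$. Therefore
$$(S_t^*|R|S_t)^2\preceq S_t^*R^2S_t=RS_tS_t^*R\preceq R^2 .$$
Operator monotonicity of the square root gives $S_t^*|R|S_t\preceq|R|$.

For $1\le j\le m$, put
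$$Q_j=|R|+\frac{m-j}{j(m-1)}(\mathrm{Id}-|R|),\qquad P_j=j(Q_j-R)=\frac{m-j}{m-1}(\mathrm{Id}-|R|)+j(|R|-R).$$
Both operators are positive semidefinite. We have $Q_jv=v$ for constants, and $S_t^*Q_jS_t\preceq Q_j$. Moreover,
$$P_{j+1}-P_j=|R|-R-\frac{\mathrm{Id}-|R|}{m-1}\preceq0,$$
because $R\succeq-1/(2m-1)$.

Consider weights $v_l$ at points $u_l$ of a tree with root $o$. Set
$$\mathcal E=\sum_{l,l'}v_l^\top K(d(u_l,u_{l'}))v_{l'},\qquad f(s)=\sum_lv_le^{-sd(o,u_l)}.$$
Let $j\le m$ be the number of leaves other than $o$, with $j=1$ for a single point. We claim that $\mathcal E\ge\langle f,Q_jf\rangle$, which proves the proposition.

Every configuration is built from unweighted single points by three operations, and each preserves the claim.

- *Adding a weight $v$ at the root* increases both sides by $2\langle f,v\rangle+\|v\|^2$.
- *Attaching a segment of length $t$ at the root and moving the root to its other end* keeps $\mathcal E$ and $j$ and replaces $f$ by $S_tf$.
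- *Gluing two nontrivial trees at their roots* gives $j=j_1+j_2$, $f=f_1+f_2$ and $\mathcal E=\mathcal E_1+\mathcal E_2+2\langle f_1,Rf_2\rangle$. By monotonicity of $P_j$ and the Cauchy–Schwarz inequality,
$$\mathcal E-\langle f,Rf\rangle\ge\sum_{i=1}^2\frac{\langle f_i,P_{j_i}f_i\rangle}{j_i}\ge\sum_{i=1}^2\frac{\langle f_i,P_jf_i\rangle}{j_i}\ge\frac{\langle f,P_jf\rangle}j .\qquad\square$$

### A.2 Proof of Theorem 1

Constants here depend on $\nu_1,\nu_2$. Write $X=1+\omega^2$. We use
$$\frac1\pi\int_{\mathbb R}\frac{e^{(1/2-\nu+i\xi)\theta}}{e^\theta+X}\,d\theta=\frac{X^{-\nu-1/2+i\xi}}{\cos\pi(\nu-i\xi)},\qquad |\nu|<\tfrac12,\ \xi\in\mathbb R.\tag{3}$$
Substituting $a^2=1+e^\theta$ in (1) shows that $w_{ij}=r_{ij}X^{-\nu_{ij}-1/2}/\cos\pi\nu_{ij}$. Since $\cos^2\pi\nu_{12}>\cos\pi\nu_1\cos\pi\nu_2$, for small $\eta$ we have
$$v^\top wv\asymp v_1^2X^{-\nu_1-1/2}+v_2^2X^{-\nu_2-1/2}.\tag{4}$$

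*Part 1.* With $\Delta=(\nu_2-\nu_1)/2$,
$$v^\top wv=\frac1\pi\int\frac{q_v(\theta)\,d\theta}{e^\theta+X},\qquad q_v(\theta)=e^{(1/2-\nu_{12})\theta}\big(v_1^2e^{\Delta\theta}+2(1+\eta)v_1v_2+v_2^2e^{-\Delta\theta}\big).$$
The set where $q_v<0$ is either empty or an open interval of length
$$h=2\Delta^{-1}\operatorname{arcosh}(1+\eta)\le C\sqrt\eta .$$
So there is a grid $\theta_n=\theta_0+nh$, depending on $v$, on which $q_v\ge0$.

We now apply the trapezoidal rule, whose exponential accuracy is classical (Trefethen and Weideman, 2014). Put
$$w_v=\frac h\pi\sum_{n\in\mathbb Z}\frac{q_v(\theta_n)}{e^{\theta_n}+X}.$$
Poisson summation expresses $w_v-v^\top wv$ through the values of (3) at $\xi=2\pi n/h$, $n\ne0$. Since $|\cos\pi(\nu-i\xi)|\ge\sinh\pi|\xi|$, estimate (4) gives
$$|w_v-v^\top wv|\le Ce^{-2\pi^2/h}\,v^\top wv .$$
The function $w_v$ is the spectral density of a positive mixture of exponentials. By (R1) and (R2), $\rho(v^\top Kv)\le Ce^{-c/\sqrt\eta}$ uniformly in $v$. Proposition 1(2) completes this part.

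*Part 2.* Let $q(s)=s/(1+s)^2$ and $f_N(s)=q(s/N)\,(s^{\nu_1},-s^{\nu_2})^\top\in\mathcal A^2$. By (4),
$$W(f_N)\le C\int_0^\infty|q(i\omega)|^2\,\frac{d\omega}\omega\le C .$$
By (R1) and (1), as $N\to\infty$,
$$H(f_N)\to(2-2r_{12})\int_0^\infty q(s)^2\,\frac{ds}s=-\frac\eta3 .$$
Thus $\rho(K)\ge c\eta$, and Proposition 1(1) applies. $\square$

### A.3 Spectra with small index

The next lemma is a one-sided relative of the theorem of Cotlar and Sadosky (1979). Its proof uses the extension method of Krein (1946).

**Lemma A.1.** *If $\rho(K)\le\varepsilon$, there are finite matrix measures $\sigma\succeq0$, $b_1$, $b_2$ on $\mathbb R$ with $\pm b_i\preceq\varepsilon y$ and*
$$\cosh(\pi\tau/2)\,(\hat y-\hat b_1)=\hat\sigma-i\sinh(\pi\tau/2)\,\hat b_2 .\tag{5}$$

*Proof.* Write $\zeta(i\omega)=e^{-i\theta}$ with $0\le\theta<\pi$, and put $K_n=\int\cos(n\theta)\,dw$. Testing on polynomials in $\zeta$ shows that the blocks
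$$B_{jl}=\varepsilon K_{j-l}+K_{j+l},\qquad j,l\ge0,$$
form a positive semidefinite matrix. They are bounded, and
$$B_{j+1,l}+B_{j-1,l}=B_{j,l+1}+B_{j,l-1}\qquad(j,l\ge1).\tag{6}$$

*Step 1: finite sections.* The blocks $B^{(n)}_{jl}=B_{jl}+n^{-1}1_{j=l}\,\mathrm{Id}$, $0\le j,l\le n$, also satisfy (6). They define an inner product on $(\mathbb R^p)^{n+1}$. Let $X_j$ be the coordinate injections, so that $X_j^*X_l=B^{(n)}_{jl}$.

By (6), the operator defined by $JX_j=X_{j+1}+X_{j-1}$ for $1\le j<n$ is symmetric on its domain. Extend it symmetrically to the whole space and take an orthonormal eigenbasis $\{e\}$, with eigenvalues $\lambda_e$. The sequences $\xi_e(j)=X_j^*e$ satisfy
$$B^{(n)}_{jl}=\sum_e\xi_e(j)\xi_e(l)^\top,\qquad \xi_e(j+1)+\xi_e(j-1)=\lambda_e\xi_e(j)\quad(1\le j<n).$$

*Step 2: passage to the limit.* Extend these sequences by zero and normalise them for the squared norm $\sum_j4^{-j}|\xi(j)|^2$. This gives measures $\Pi_n$ on the unit sphere whose second moments are $B_{jl}^{(n)}$ for $j,l\le n$. The integrals of $\sum_j2^{-j}|\xi(j)|^2$ are bounded, so the $\Pi_n$ are bounded and tight.

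A weak limit $\Pi$ satisfies $B_{jl}=\int\xi(j)\xi(l)^\top d\Pi$. By compactness of $\mathbb R\cup\{\infty\}$, $\Pi$-almost every $\xi$ solves the recurrence for all $j\ge1$, with some $\lambda\in\mathbb R\cup\{\infty\}$. Here $\lambda=\infty$ means that $\xi(j)=0$ for $j\ge1$.

By Fatou's lemma, $\liminf_N N^{-1}\sum_{j<N}|\xi(j)|^2$ is $\Pi$-integrable. This excludes the growing solutions. Hence almost every $\xi$ has one of the forms
$$\xi(j)=r^j\alpha\quad(|r|\le1,\ \alpha\in\mathbb R^p),\qquad \xi(j)=\operatorname{Re}(e^{-ij\theta}\alpha)\quad(0<\theta<\pi,\ \alpha\in\mathbb C^p),$$
and $\int|\alpha|^2d\Pi<\infty$. Integrating over the respective types,
$$B_{jl}=\int r^{j+l}\alpha\alpha^\top d\Pi+\tfrac12\operatorname{Re}\int e^{-i(j-l)\theta}\alpha\alpha^*d\Pi+\tfrac12\operatorname{Re}\int e^{-i(j+l)\theta}\alpha\alpha^\top d\Pi .\tag{7}$$

*Step 3: identification.* Put $j=l+n$ and take Cesàro limits in $l$. This shows that $\varepsilon K_n$ equals the middle term of (7), up to terms of the form $A+(-1)^nA'$. By uniqueness of cosine coefficients,
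$$\varepsilon\,v^\top w(E)v=\tfrac12\int_{\theta\in E}|v^\top\alpha|^2d\Pi,\qquad E\subset(0,\pi).$$
Define real measures by $(b_1-ib_2)(E)=\frac12\int_{\theta\in E}\alpha\alpha^\top d\Pi$. Then $\pm b_i\preceq\varepsilon w$. Let $\sigma$ be the image of $\alpha\alpha^\top d\Pi$, restricted to the first type with $|r|<1$, under $a=\zeta^{-1}(r)$.

Now take $l=0$ in (7) and subtract the identity for $\varepsilon K_n$. By linearity and density, every $f\in\mathcal A$ that vanishes at $0$ and $\infty$ satisfies
$$\operatorname{Re}\int f(i\omega)\,dw=\int f(a)\,d\sigma+\operatorname{Re}\int f(i\omega)\,d(b_1-ib_2).$$
Apply this to $\cos(\tau\log s)$ and $\sin(\tau\log s)$, each multiplied by $(s/(1+s)^2)^{1/n}$, and let $n\to\infty$. In logarithmic variables, the two resulting identities combine to (5). $\square$

We next invert (5). For $0<\delta\le1/2$, let $\gamma=\frac2\pi\arcsin\delta\le\min(\delta,1/3)$ and
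$$\psi(x)=\frac{2}{\pi\cos(\pi\gamma/2)}\,\frac{\sinh((1-\gamma)x)}{\sinh2x}.$$
Let $\mathcal T$ be convolution with the principal value of $2/(\pi\sinh2x)$. By Gradshteyn and Ryzhik (2007, 3.981),
$$\hat\psi(\tau)=\frac1{\cosh(\pi\tau/2)+\delta},$$
and $\mathcal T$ has multiplier $-i\tanh(\pi\tau/4)$. Put $\psi^\sharp=(1-\delta)\mathcal T\psi$. Uniformly in $\delta$,
$$\psi(x)\asymp e^{-(1+\gamma)|x|},\qquad|\psi(x+it)|+|\psi^\sharp(x+it)|\le C\psi(x)\quad(|t|\le\tfrac12).\tag{8}$$
For $\psi$, the bound holds for $|t|\le1$ by inspection. For $\psi^\sharp$, it then follows from
$$\mathcal T\psi(z)=\frac2\pi\int_0^\infty\frac{\psi(z-u)-\psi(z+u)}{\sinh2u}\,du .$$
By Cauchy's estimates, each fixed derivative of $\psi$ or $\psi^\sharp$ is also bounded by $C\psi$. Finally, $\log(\psi\cosh)$ is $\gamma$-Lipschitz, because $x\coth x$ is $1$-Lipschitz.

Assume $\varepsilon\le c_0\delta$, where $c_0$ is a small absolute constant. Add $\delta(\hat y-\hat b_1)$ to both sides of (5) and multiply by $\hat\psi$. Since $\sinh(\pi\tau/2)=\tanh(\pi\tau/4)(\cosh(\pi\tau/2)+1)$, we obtain, in the sense of distributions,
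$$y=y^\circ+b_1+\mathcal Tb_2,\qquad y^\circ=\psi*\mu+\psi^\sharp*b_2,\qquad\mu=\sigma+\delta(y-b_1).\tag{9}$$
Here
$$\mu\succeq\tfrac12\delta y,\qquad\pm b_2\preceq\frac{2\varepsilon}\delta\mu,\qquad\tfrac12\psi*\mu\preceq y^\circ\preceq2\psi*\mu .\tag{10}$$

**Lemma A.2.** *Suppose that scalar measures with $y\ne0$ and $|b_i|\le\varepsilon y$ satisfy (9) and (10), with $\varepsilon\le c_0\delta$. Then $y$ has a density, and*
$$\|\log(y/y^\circ)\|_\sharp\le C\varepsilon,\qquad y([x,x+1])\asymp y^\circ(x),\qquad y^\circ(x')\le Ce^{(1+\gamma)|x-x'|}y^\circ(x).$$

*Proof.* The last inequality follows from (8) and (10). These also show that $M=\sup_xy([x-1,x+1])/y^\circ(x)$ is finite.

Convolve (9) with a fixed smooth, compactly supported $\chi\ge1_{[-1,1]}$. Since $|\mathcal T\chi(x)|\le Ce^{-2|x|}$, we get $(1-\varepsilon)M\le C+C\varepsilon M$. Thus $M\le C$, and
$$e^{-2|\cdot|}*y\le Cy^\circ.\tag{11}$$

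By (8) and Cauchy's estimates, there is an absolute $t_0\in(0,1/4]$ such that $|y^\circ(x+it)-y^\circ(x)|\le y^\circ(x)/2$ for $|t|\le t_0$. Define
$$F(z)=1+\frac2{\pi y^\circ(z)}\int\frac{b_2(du)}{\sinh2(z-u)},\qquad0<\operatorname{Im}z\le t_0 .$$
By (11), $|F(z)-1|\le C\varepsilon/\operatorname{Im}z$. By (9), the boundary distribution of $F$ on the real line is the measure $(y-b_1-ib_2)/y^\circ$.

Convolve $F$ horizontally with a nonnegative smooth bump. Because of the growth bound, the result is bounded and continuous on the closed strip. Its values on both boundary lines lie in the convex sector $|\arg|\le C\varepsilon$. By the maximum principle, all its values do. Shrinking the bump, we conclude that $|\arg F|\le C\varepsilon$.

It follows that $|F|^2\le C\operatorname{Re}F^2$, and the right side is a positive harmonic function. So $F(\cdot+it)$ stays bounded in $L^2_{\mathrm{loc}}$ as $t\downarrow0$, and the boundary distribution is the boundary function of $F$. Hence $y$ has a density, and $\log|F|=\log(y/y^\circ)+O(\varepsilon)$ on the real line.

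Since $\operatorname{Im}\log F=O(\varepsilon)$, the function $\log F-\log F(z_0)$ has $L^2$ norm at most $C\varepsilon$ for harmonic measure at any interior point $z_0$. Given $|I|\le1$, take $z_0$ above the centre of $I$ at height $t_0|I|/2$. Harmonic measure then dominates $c\,dx/|I|$ on $I$, which bounds the mean oscillation. For $|I|=1$ we also have $|\log F(z_0)|\le C\varepsilon$. This proves the first assertion, and the second follows from (H1). $\square$

### A.4 Proof of Theorem 2

The spectrum (2) differs from its diagonal part by a relative error of at most $1/(2m)$. By (R1) and (R2), $\rho(K)\le1/(2m-1)$. So $K\in\Phi_m^2$.

We now derive an inequality that holds throughout $\mathcal M_k^2$ at kernels with atomless spectrum, for $k$ larger than an absolute constant. First let $\phi\in\Phi_k$ be scalar, with spectral measure $w$ and log-spectrum $y$. Put
$$\alpha=w([0,e^{-k}]),\qquad\beta=w([e^k,\infty)).$$
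Apply Lemma A.2 with $\varepsilon=1/(k-1)$ and $\delta=\varepsilon/c_0$, so that $\gamma\le C/k$. Comparing $[x,x+1]$ with $[-k-1,-k]$ and with $[k,k+1]$ gives
$$y([x,x+1])\le C\min(\alpha e^{k+x},\beta e^{k-x}),\qquad|x|\le k .$$
Integrating in $x$, we obtain $y(\mathbb R)\le\alpha+\beta+Ce^k\sqrt{\alpha\beta}$.

At $\tau=0$, identity (5) gives $\sigma(\mathbb R)\le2y(\mathbb R)$. At $\tau=k$, it then gives
$$|\hat y(k)|\le\Big(2\varepsilon+\frac2{\cosh(\pi k/2)}\Big)y(\mathbb R)\le\frac Ck\big(\alpha+\beta+e^k\sqrt{\alpha\beta}\big).$$

For a finite sum $\sum_j\phi_jv_jv_j^\top$ with $\phi_j\in\Phi_k$, define the matrices $\alpha,\beta$ by the same formulas. The Cauchy–Schwarz inequality yields
$$|\hat y_{12}(k)|\le\frac Ck\Big(\sqrt{\alpha_{11}\alpha_{22}}+\sqrt{\beta_{11}\beta_{22}}+e^k\sqrt{\alpha_{11}\beta_{22}}\Big).\tag{12}$$
By Lévy's continuity theorem, (12) passes to every limit whose spectral measure has no atoms.

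For (2), we have $\alpha_{11},\beta_{22}\le e^{-2k}$ and $\alpha_{22},\beta_{11}\le1$. The right side of (12) is therefore at most $Ce^{-k}/k$. On the other hand, $\sqrt{y_{11}y_{22}}\ge e^{-k}/\pi$ on $[-k,k]$, so
$$\operatorname{Re}\hat y_{12}(k)=\frac1{2m}\int\cos^2(kx)\sqrt{y_{11}y_{22}}\,dx\ge\frac{cke^{-k}}m .$$
Thus $K\in\mathcal M_k^2$ would force $k^2\le Cm$. $\square$

### A.5 Building mixtures

The scalar building blocks come from the argument of Helson and Szegő (1960).

**Lemma A.3.** *If $\|\varphi\|_*\le\eta\le c$, then $e^{\varphi(x)}\operatorname{sech}(x-x')$ is, for every $x'$, the log-spectrum of a scalar kernel with $\rho\le C\eta$.*

*Proof.* By rescaling, take $x'=0$. The even function $h(\omega)=\varphi(\log|\omega|)$ has BMO norm at most $C\eta$. For an interval $J$ with $|J|\le\operatorname{dist}(J,0)$, this follows by changing variables. Any other $J$ lies in some $[-r,r]$ with $r\le2|J|$. Splitting into the shells $re^{-n-1}\le|\omega|\le re^{-n}$ bounds the mean oscillation there by $C\eta\sum_n(1+n)e^{-n}$.

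Apply (H2), symmetrising so that $h_1$ is even and $h_2$ is odd. We obtain a holomorphic function $O$ on the right half-plane that is positive on $(0,\infty)$ and satisfies
$$|\arg O|\le C\eta,\qquad |O(i\omega)-e^{h(\omega)}|\le C\eta\,e^{h(\omega)}.$$
Its small argument puts $O$ in $H^2$ of the disc, in the variable $\zeta$. So $e^h/(1+\omega^2)$ is integrable. For $f\in\mathcal A$, Poisson's formula gives
$$\frac2\pi\operatorname{Re}\int_0^\infty f(i\omega)^2O(i\omega)\frac{d\omega}{1+\omega^2}=f(1)^2O(1)\ge0 .$$
Replacing $O$ by $e^h$ proves $H(f)\ge-C\eta W(f)$. $\square$

The next lemma is the core of Theorem 3. A share of order $\delta$ of a smooth background is spread over all directions, and it absorbs irregularities of order $\delta^2$.

**Lemma A.4.** *Given $p$ and $C_1\ge1$, there are $\delta_0,c>0$ such that the following holds for $\delta\le\delta_0$. Let $K\in\Phi_2^p$ have a log-spectral density $y$. Let $\bar y=\psi_1*\mu_1+\psi_2*\mu_2$ be positive definite everywhere, where $\mu_i\succeq0$ are finite measures. Assume that:*

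1. *$|\psi_i-\psi|\le C_1\delta\psi$ and $|\psi_i'|\le C_1\psi$;*
2. *$\|\log(v^\top yv/v^\top\bar yv)\|_\sharp\le C_1\delta^2$ for every $v\ne0$;*
3. *$\mu_1\succeq C_1^{-1}\delta\,1_E\,\bar y\,dx$, where $E=\{x:y(x)\succeq\bar y(x)/2\}$.*

*Then $K\in\mathcal M_k^p$ for $2\le k\le c/\delta$.*

*Proof.* Constants depend on $p$ and $C_1$. For positive definite $A,B$, let
$$d_T(A,B)=\sup_{v\ne0}\Big|\log\frac{v^\top Av}{v^\top Bv}\Big| .$$
By assumption 1, $\bar y$ is $C$-Lipschitz for $d_T$.

For a unit vector $\theta$, put
$$D_A(\theta)=p(\det A)^{-1/2}(\theta^\top A^{-1}\theta)^{-(p+2)/2}.$$
This is the real form of the ensemble of Jozsa et al. (1994). Let $d\theta$ be the uniform probability on the sphere. Writing a Gaussian covariance in polar coordinates gives the first identity below, and the other two statements are immediate:
$$\int\theta\theta^\top D_A(\theta)\,d\theta=A,\qquad D_{tA}=tD_A,\qquad|\log D_A-\log D_B|\le(p+1)\,d_T(A,B).\tag{13}$$

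*Step 1: local behaviour of $y$.* Let $I$ have centre $x_0$ and length $\ell\le1$. Write $r=y-\bar y$ and $\varphi=\log(v^\top yv/v^\top\bar yv)$. We claim that there is $I'\subset I$ with $|I'|\ge3\ell/4$ on which the following holds.

- **(a)** If $\ell\le\delta^2$, then $d_T(y(x),y_I)\le C\delta^2$.
- **(b)** If $\ell>\delta^2$, then, in coordinates where $\bar y(x_0)=\mathrm{Id}$, we have $\|r(x)-r_I\|\le C\delta^2$ and $\|r_I\|\le C\delta^2\log(e/\ell)$.

In case (a), $v^\top\bar yv$ is constant on $I$ up to a factor $1+O(\delta^2)$. By (H1), the mean of $|v^\top(y-y_I)v|$ over $I$ is at most $C\delta^2v^\top y_Iv$.

In case (b), compare $v^\top rv=(v^\top\bar yv)(e^\varphi-1)$ with the constant $|v|^2(e^{\varphi_I}-1)$. By (H1), this constant is $O(\delta^2\log(e/\ell))|v|^2$. The mean absolute difference is at most
$$C\big(\delta^2+\ell\delta^2\log(e/\ell)\big)|v|^2\le C\delta^2|v|^2 .$$

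In both cases, polarisation in an orthonormal basis for $y_I$ or $\bar y(x_0)$, respectively, and Markov's inequality prove the claim. By (a) and Lebesgue's density theorem, $y$ is positive definite almost everywhere. By (b), $E$ fills at least half of each unit interval.

*Step 2: decomposition of $\bar y$.* Put $\mu_1'=\mu_1-C_1^{-1}\delta1_E\bar y\,dx\succeq0$, and
$$y_0=\psi_1*\mu_1'+\psi_2*\mu_2,\qquad\phi_\theta=C_1^{-1}\delta\,\psi_1*\big(1_ED_{\bar y}(\theta)\big).$$
By (13), $\bar y=y_0+\int\theta\theta^\top\phi_\theta\,d\theta$, and $\phi_\theta$ is finite for almost every $\theta$.

Step 1 and the Lipschitz bounds give $\phi_\theta\ge2\kappa D_{\bar y}(\theta)$ with $\kappa=c\delta$. Thus
$$\chi_\theta=\kappa D_{\bar y}(\theta)/\phi_\theta$$
takes values in $(0,1/2]$, and its logarithm is $C$-Lipschitz.

*Step 3: decomposition of $y$.* Define
$$u=\min\Big\{1,\ \frac1{1-\kappa/2}\inf_{v\ne0}\frac{v^\top yv}{v^\top\bar yv}\Big\},\qquad \tilde y=y-(1-\kappa)u\bar y .$$
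Since $u\bar y\preceq y/(1-\kappa/2)$, we have $\tilde y\succeq\kappa y/2$. Set
$$u_\theta=u(1-\chi_\theta)+\chi_\theta\frac{D_{\tilde y}(\theta)}{\kappa D_{\bar y}(\theta)} .$$
Then $u_\theta\phi_\theta=u\phi_\theta-\kappa uD_{\bar y}(\theta)+D_{\tilde y}(\theta)$. So (13) gives the exact identity
$$y=uy_0+\int\theta\theta^\top u_\theta\phi_\theta\,d\theta .\tag{14}$$

*Step 4: the multipliers have small oscillation.* We show that $\log u$ and $\log u_\theta$ vary by at most $C\delta$ on each set $I'$.

In case (a), $y$ and $\bar y$ vary by $O(\delta^2)$ in $d_T$. Hence $\log u$ varies by $O(\delta^2)$, and so do $\log\chi_\theta$ and $\log(1-\chi_\theta)$. The increments of $\tilde y$ lie between $\pm C\delta^2y$, and hence between $\pm C\delta\tilde y$. By (13), each of the two positive terms of $u_\theta$ varies by a factor of at most $e^{C\delta}$.

In case (b), $\|r\|\le C\delta^2\log(1/\delta)$ on $I'$, which is much smaller than $\kappa$. So $u=1$ there, and
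$$u_\theta=1+\chi_\theta\,\Xi(\bar y,r/\kappa),\qquad\Xi(A,B)=\frac{D_{A+B}(\theta)}{D_A(\theta)}-1 .$$
The function $\Xi$ is invariant under a simultaneous change of coordinates in $A$, $B$ and the direction $\theta$. We may therefore assume that $\bar y(x_0)=\mathrm{Id}$.

For $A$ in a compact set of positive definite matrices and $B$ small, $\Xi$ is smooth, uniformly in $\theta$, and $\Xi(A,0)=0$. Consequently,
$$|\Xi(A,B)|\le C\|B\|,\qquad|\Xi(A,B)-\Xi(A',B')|\le C\|B-B'\|+C\|B\|\,\|A-A'\| .$$
Thus $u_\theta$ is close to $1$ on $I'$, and it varies there by at most
$$C\kappa^{-1}\big(\delta^2+\ell\delta^2\log(e/\ell)\big)\le C\delta .$$

By (H3), $\|\log u\|_*\le C\delta$ and $\|\log u_\theta\|_*\le C\delta$.

*Step 5: conclusion.* Identity (14) writes $y$ as a mixture, with positive semidefinite coefficients, of the scalar functions $u(x)\psi_i(x-x')$ and $u_\theta(x)\psi_1(x-x')$. By Step 4, assumption 1 and the $\gamma$-Lipschitz property of $\log(\psi\cosh)$, each has the form in Lemma A.3 with $\eta\le C\delta$. By Proposition 1(2), the corresponding kernels lie in $\Phi_k$ for $k\le c/\delta$.

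The mixture has finite mass by Tonelli's theorem. An atom of $w$ at $0$ only adds a constant positive semidefinite matrix to $K$. $\square$

### A.6 Proof of Theorem 3

Put $\varepsilon=1/(m-1)$. By restricting to the range of $y(\mathbb R)$, we may assume that $v^\top yv\ne0$ for all $v\ne0$.

*Part 1.* Let $K\in\Phi_m^p$, so that $\rho(K)\le\varepsilon$. Take $\delta=\sqrt\varepsilon$ in (9), and set
$$\bar y=y^\circ,\qquad\psi_{1,2}=\psi\pm4\delta\psi^\sharp,\qquad\mu_{1,2}=\tfrac12\Big(\mu\pm\frac{b_2}{4\delta}\Big).$$
Then $\bar y=\psi_1*\mu_1+\psi_2*\mu_2$. By (10), $\mu_i\succeq\mu/4\succeq\delta y/8$. This gives assumption 3 of Lemma A.4, and (8) gives assumption 1. Lemma A.2, applied to each projection of (9), gives a density for $y$ and assumption 2. Hence $K\in\mathcal M_k^p$ for $k\le c_p\sqrt m$.

*Part 2.* Let $K\in\mathcal P_m^p$. Lemma A.1 is now available only for each projection separately. We therefore need a background that depends linearly on $y$.

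Let $L=c_1\log m$, with $c_1$ a small absolute constant, and let $\delta=L^{-2}$. Let $g$ be the probability density proportional to $e^{-x^2}(\sin(Lx)/(Lx))^4$. It is even and entire, and
$$\int x^2e^{2|x|}g\le C\delta,\qquad g\ge cL\ \text{ on }[-\tfrac1L,\tfrac1L],\qquad|g(x+it)|\le e^{CL}e^{-x^2}\quad(|t|\le2).\tag{15}$$
Define
$$G=2g-g*g,\qquad\bar y=G*y,\qquad\psi_1=2\psi-g*\psi,\qquad\hat\mu_1=\big(\cosh(\pi\tau/2)+\delta\big)\hat g\,\hat y,$$
and take $\psi_2=\psi$, $\mu_2=0$. By (15), $\mu_1$ is an integrable function, and $\bar y=\psi_1*\mu_1$.

By Taylor's formula and (15), a function $F$ with $|F''|\le C\psi$ satisfies $|F-g*F|\le C\delta\psi$. This gives assumption 1. The operator $F\mapsto F-G*F$ is the square of $F\mapsto F-g*F$. Applying the estimate twice therefore gives
$$|\psi-G*\psi|+|\psi^\sharp-G*\psi^\sharp|\le C\delta^2\psi .\tag{16}$$

Fix $v\ne0$ and put $y_v=v^\top yv$. Apply Lemmas A.1 and A.2 to $v^\top Kv$, obtaining scalar $\sigma,b_1,b_2,y^\circ$ that depend on $v$. In particular, every $y_v$ has a density, and hence so does $y$. By (9),
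$$v^\top\bar yv-y^\circ=(G*y^\circ-y^\circ)+G*b_1+(\mathcal TG)*b_2 .$$
By (10) and (16), the first term is $O(\delta^2y^\circ)$.

By (15) and Cauchy's estimates, $|G|+|\mathcal TG|\le e^{CL}e^{-2|x|}$. So (11) bounds the other two terms by $e^{CL}\varepsilon y^\circ$. For small $c_1$ and large $m$, we have $e^{CL}\varepsilon\le m^{-1/2}\le\delta^2$. Thus
$$v^\top\bar yv=(1+O(\delta^2))\,y^\circ .\tag{17}$$
Hence $\bar y$ is positive definite, and Lemma A.2 gives assumption 2.

Finally, (5) gives
$$v^\top\hat\mu_1v=\hat g\,\big(\hat\sigma+\delta\hat y_v+\cosh(\pi\tau/2)\hat b_1-i\sinh(\pi\tau/2)\hat b_2\big).$$
The last two terms are convolutions of the $b_i$ with linear combinations of $g(\cdot\pm i\pi/2)$. By (15) and (11), they are bounded by $\delta^2y^\circ$. Since $g*\sigma\ge0$,
$$v^\top\mu_1v\ge\delta\,g*y_v-\delta^2y^\circ .$$

On an interval of length $2/L$, Lemma A.2 and (H1) bound the mean of $\log(y_v/y^\circ)$ in absolute value by $C\varepsilon\log(eL)\le1$. Jensen's inequality and (15) then give $g*y_v\ge cy^\circ$. Together with (17), this yields $v^\top\mu_1v\ge c\delta\,v^\top\bar yv$.

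As $v$ was arbitrary, $\mu_1\succeq c\delta\bar y$. This proves both $\mu_1\succeq0$ and assumption 3. Lemma A.4 now gives $K\in\mathcal M_k^p$ for $k\le c_p(\log m)^2$. $\square$
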